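# Forward-Process Post-Training Can Go Anywhere: Arbitrary Trajectories and Collapse from Nearly Perfect Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-matching generators are often post-trained with forward-process reinforcement learning, such as DiffusionNFT. The usual justification assumes that the generator is the flow-matching optimum of its own samples. We show that arbitrarily small violations of this assumption can change the outcome completely. Our main theorem considers unlimited capacity, exact expectations and arbitrarily small steps. For any path of distributions on which the reward gives a nondegenerate signal, there is a generator with nearly optimal pretraining loss whose post-training follows that path. With any positive reference penalty, the generated population then stays near the end of the path forever. The theorem covers the standardized and clipped energy witness, as well as the covariance updates proposed as a remedy for DiffusionNFT. We also show that failure needs no adversarial construction. In a well-specified Gaussian model, an arbitrarily small symmetric weight error with one positive eigenvalue sends the mean reward to $-\infty$. For the energy witness, we locate the onset of this collapse up to logarithmic factors.

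## 1 Introduction

A model of cellular responses should reproduce a whole population of cells. Flow matching [3] trains such a model by regressing a velocity field, and the best regression need not generate the best population. Wu et al. [1] give an example of this gap and propose to close it by post-training. Their reward is the witness function of the energy distance, whose exact policy gradient moves the population toward the target.

However, that gradient is not what they implement. Their update is DiffusionNFT (NFT) [2], which adds fresh noise to generated cells and fits a reward-weighted regression. It never differentiates through the sampler. The update has a clear interpretation when the generator is *self-consistent*, meaning that its velocity is the flow-matching optimum of its own output. A trained generator has this property only approximately.

Wu et al. provide evidence that the approximation is harmless. They prove an exact identity for the NFT gradient at any Lipschitz generator. They also exclude spurious stationary points, up to approximation and reference terms, and bound the error of one step. The remaining question is what happens when the update is iterated: does an accurate pretrained generator guarantee that post-training helps?

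We show that it does not.

- **Post-training can follow any path (Theorem 1).** We modify a perfect generator at arbitrarily small cost in flow-matching loss. Post-training then carries its output along a path chosen in advance, for every sufficiently small step size. Neither a reference penalty nor removal of the self-consistency term prevents this.
- **Ordinary errors cause collapse (Theorem 2).** With affine velocities, a small constant error in the weights can make NFT approach the target and then diverge. The model family contains the target and its marginal velocity.
- **Smoothness does not restore descent (Proposition 1).** In high dimension, an arbitrarily small affine error per gene can reverse the NFT direction, even with unlimited capacity.

In summary, pretraining loss and sample quality cannot certify forward-process post-training.

## 2 Related Work

**Forward-process reinforcement learning.** Zheng et al. [2] derive NFT for self-consistent generators and report that strictly on-policy training can collapse. Wu et al. [1] and DiffusionART [4] split the update into a reward covariance and a self-consistency term. Experiments in [5] link the second term to collapse, and [6] shows that it can violate pointwise reward ascent. GuidanceNFT [7] studies the mismatch caused by guidance. Tilt Matching [8] and DiffusionART use covariance directions. We use the decomposition from this literature. To our knowledge, earlier work proves neither arbitrary trajectories nor divergence of the iterated update from arbitrarily small errors.

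**Small loss and wrong behavior.** Beltran-Velez et al. [9] and Montanari and Vu [10] construct fields that have nearly optimal regression loss but generate the wrong distribution. We borrow their idea of hiding a modification where the training distribution has little mass. Their results concern a fixed generator. Ours starts with an accurate output and controls the subsequent learning process, although every update changes the field and the rewards. Theorem 2 is similar in spirit to the divergence examples for temporal-difference learning [11, 12].

## 3 Method

### 3.1 Problem Setup and Motivation

**Problem setup.** Fix one perturbation and $d$ genes. A velocity $v$ generates cells through
$$\dot Z_t=v(Z_t,t),\qquad Z_0\sim\mathcal N(0,I).$$
The generated population $Q[v]$ is the law of $Z_{t_*}$, for a read-out time $t_*\in[1/2,1]$. When $t_*=1$, we take the limit of the trajectory, or any measurably chosen limit point if there is no limit.

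All laws have finite first moments, and $W_1$ is the Wasserstein distance. For a law $Q$, draw independent $Y\sim Q$ and $X_0\sim\mathcal N(0,I)$, and set
$$X_t=(1-t)X_0+tY,\qquad V=Y-X_0.$$
The flow-matching loss and its minimizer, the *marginal velocity*, are
$$\mathcal L_{\rm FM}(v;Q)=\int_0^1\mathbb E|v(X_t,t)-V|^2dt,\qquad \bar v_Q(x,t)=\mathbb E[V\mid X_t=x].$$

We call a law *smoothed* if it equals $\nu*\mathcal N(0,\sigma^2I)$, where $\nu$ has compact support and $\sigma>0$. Such laws are dense in $W_1$. Their marginal velocities are smooth and uniformly Lipschitz in $x$. The densities of their training states satisfy a Gaussian upper bound uniformly in $t$.

**Motivation.** For a target $P$, the energy distance [13] and its witness are
$$D(Q,P)=2\mathbb E|Y-X|-\mathbb E|Y-Y'|-\mathbb E|X-X'|,\qquad w_Q(x)=\mathbb E|x-Y|-\mathbb E|x-X|,$$
where $Y,Y'\sim Q$ and $X,X'\sim P$ are independent. The policy gradient of the reward $w_Q$ equals $-\frac12\nabla D$ [1, Proposition 2]. We ask how much of this guarantee survives when NFT replaces the policy gradient.

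### 3.2 RL Post-Training

An *advantage rule* assigns to each law $Q$ a measurable function $A_Q:\mathbb R^d\to[-1,1]$. It need not be centered. At iteration $k$, let $Q_k=Q[v_k]$. Up to a constant, the NFT loss of [1] is
$$\mathbb E\Big[\gamma^2|v-v_k|^2-2\gamma A_{Q_k}(Y)\,(v-v_k)\cdot(V-v_k)+\gamma\lambda|v-v_0|^2\Big],\tag{1}$$
with $Y\sim Q_k$, uniform $t$, and all fields evaluated at $(X_t,t)$. Here $\gamma>0$ is the branch scale, and $\gamma\lambda\ge0$ is the reference weight.

Write $a_Q(x,t)=\mathbb E[A_Q(Y)\mid X_t=x]$. We study the iteration
$$v_{k+1}=v_k+\varepsilon\Big[\operatorname{Cov}\big(A_{Q_k}(Y),V\mid X_t=x\big)+\omega\,a_{Q_k}(\bar v_{Q_k}-v_k)-\lambda(v_k-v_0)\Big].\tag{2}$$

For $\omega=1$, this is the functional NFT step of [1]. With $\varepsilon=1/(\gamma+\lambda)$, it is also the exact minimizer of (1). For $\omega=0$, it is the covariance update, in which the self-consistency term is removed.

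### 3.3 Rewards and Advantages

Given a reward $r_Q$, draw a group $Y_1,\dots,Y_m\sim Q$ with $m\ge2$. Standardize its rewards, using divisor $m$, to obtain $z_1,\dots,z_m$. Set these scores to zero if all rewards coincide. The *group advantage* with clipping level $C>0$ is
$$A_Q(y)=\mathbb E\big[\operatorname{clip}(z_1,-C,C)/C\mid Y_1=y\big].\tag{3}$$

We call a law $R$ *active* if two conditions hold. First, $A_R$ is not constant $R$-almost surely. Second, the signed measures $A_Q\,Q$ converge weakly to $A_R\,R$ whenever $Q\to R$ in $W_1$.

**Lemma 1 (Standard rewards are active).** *Use the group advantage (3). For the energy witness of a smoothed target $P$, every smoothed law $R\ne P$ is active. For a fixed continuous reward whose level sets are Lebesgue-null, every smoothed law is active.*

Appendix A.1 gives the proof.

## 4 Main Results

### 4.1 Arbitrary Trajectories with Unlimited Capacity

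**Theorem 1 (Post-training can follow any path).** *Let $d\ge2$, $\omega\in\{0,1\}$, $\lambda\ge0$ and $\eta>0$. Set $T=\infty$ if $\lambda>0$, and let $T$ be any finite horizon if $\lambda=0$. Fix an advantage rule and a $W_1$-continuous path $(R_\theta)_{\theta\in[0,1]}$ of active laws, with $R_0$ smoothed.*

*There exist $\varepsilon_0>0$ and a smooth field $v_0$ on $\mathbb R^d\times[0,1)$, Lipschitz in $x$ uniformly on compact time intervals, with the following properties.*

1. *Pretraining is nearly perfect:*
$$\mathcal L_{\rm FM}(v_0;R_0)\le\min_v\mathcal L_{\rm FM}(v;R_0)+\eta.$$
2. *For every $\varepsilon\in(0,\varepsilon_0]$ and every read-out time, iteration (2) is well defined for $k\varepsilon\le T$, and*
$$W_1(Q_k,R_{\theta_k})\le\eta\qquad\text{whenever }k\varepsilon\le T.$$
*Here $(\theta_k)$ is a nondecreasing sequence with $\theta_0=0$, increments at most $\eta$, and $\theta_k=1$ for $k\varepsilon\ge\eta$.*

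One generator works for all small step sizes, so the behavior does not come from taking steps that are too large.

**Corollary 1 (Witness post-training can end anywhere).** *Let $d\ge2$, $\lambda>0$ and $\eta>0$. Let $P,R_0,R_1$ be smoothed laws with $R_0,R_1\ne P$. Use the energy witness of $P$, with any group size and clipping level. There is a generator whose flow-matching loss on $R_0$ is within $\eta$ of optimal and for which, at every sufficiently small step size,*
$$W_1(Q_0,R_0)\le\eta,\qquad W_1(Q_k,R_1)\le\eta\quad\text{for all }k\ge\eta/\varepsilon.$$

The energy distance is continuous in $W_1$. It can therefore start arbitrarily small, become arbitrarily large, and remain large forever. This is possible for every positive reference weight, however large.

The proof starts from a factorization,
$$v_k=\alpha_k(v_0+\zeta_k).$$
The scalar $\alpha_k$ is bounded below, and $\zeta_k$ has a bound that does not involve the derivatives of $v_0$. A strong enough value of $v_0$ on a surface therefore forms a wall that training cannot remove. Walls cost almost nothing in flow-matching loss, because surfaces have measure zero.

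We also build surfaces whose direction of passage depends on $\zeta_k$. These let the sampler measure the progress of training and choose its output accordingly. Each output is arranged to produce the learning signal that triggers the next. Appendix A gives the construction.

### 4.2 Collapse with Finite Capacity

The field in Theorem 1 has large derivatives. We next consider a small constant error in the weights of a linear model. In this subsection and the next, $t_*=1$ and $\lambda=0$. The pretraining data are $\mathcal N(0,I)$, whose marginal velocity is
$$u(x,t)=\frac{2t-1}{(1-t)^2+t^2}\,x.$$

Consider all affine velocities $B(t)x+b(t)$. This family contains the marginal velocity of every nondegenerate Gaussian. *Affine post-training* replaces the bracket in (2), at each $t$, by its least-squares affine approximation under the law of $X_t$. For $\omega=1$ and $\varepsilon=1/\gamma$, this is exact minimization of (1) over the family.

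**Theorem 2 (Small weight errors cause collapse).** *Start affine post-training from $v_0=u+Ex$, where $E$ is symmetric and $\|E\|\le1/16$. Use (3) with $C\ge\sqrt{m-1}$, so that clipping is inactive.*

**(a)** *Let $\omega=1$, $r(x)=-|x|^2$ and $0<\varepsilon\le1/2$. If $E$ has a positive eigenvalue, then $\mathbb E_{Q_k}r\to-\infty$. Otherwise, $\mathbb E_{Q_k}r\to0$.*

**(b)** *Let $\omega=1$ and $E=\delta I$ with $\delta>0$. Put $L_\delta=\log(1/\delta)$ and take $0<\varepsilon\le1/(8L_\delta)$. Use the energy witness of $P=\mathcal N(0,\sigma^2I)$, with $0\le\sigma\le1$. Then $Q_k=\mathcal N(0,s_k^2I)$, and some $k=O_{m,C,d}(L_\delta/\varepsilon)$ satisfies*
$$s_k\le\max\{\sigma,\;25\delta\sqrt{L_\delta}\}.$$
*However, if $\sigma\le\delta/(64L_\delta)$, then*
$$s_k\ge\frac{\delta}{32L_\delta}\quad\text{for all }k,\qquad D(Q_k,P)\longrightarrow\infty.$$

**(c)** *In the setting of (b), take $\omega=0$ instead. For every $\sigma\in(0,1]$, we have $|\log(s_k/\sigma)|\le\varepsilon/2$ for all large $k$.*

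Part (a) makes collapse typical among symmetric errors. If the diagonal entries of $E$ are independent, nonzero and symmetrically distributed, collapse has probability at least $1-2^{-d}$.

Part (b) shows that NFT first contracts the population to a scale of roughly $\delta$. If the target is sufficiently narrower, the population then expands without bound. Part (c) identifies the self-consistency term as the cause in this model, as the experiments in [5] suggest. Appendix B gives the proof.

### 4.3 Loss of Descent in High Dimension

The final result combines unlimited capacity with small smooth errors. Let $\mathbf 1=(1,\dots,1)$ and $e=\mathbf 1/\sqrt d$. Let $D_\phi$ be the energy distance in the feature $\phi(x)=e\cdot x$.

**Proposition 1 (The NFT direction can be reversed).** *Fix $\delta\in(0,1]$. There are smooth scalar functions $\kappa,b$, bounded by an absolute constant times $\delta$, such that*
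$$v_0=u+\kappa(t)x+b(t)\mathbf 1$$
*generates exactly $\mathcal N(0,I)$ in every dimension. Use the witness of $D_\phi$ for $P=\mathcal N(e,I)$, with $m=2$, $C=1$ and $\omega=1$. For some $c_\delta>0$, the unrestricted update (2) satisfies*
$$\frac{d}{d\varepsilon}D_\phi(Q_1,P)\Big|_{\varepsilon=0}=(c_\delta+o(1))\sqrt d\qquad(d\to\infty).$$

Thus the residual in the descent formula of [1, Proposition 7] can exceed the descent term even when the Jacobian error is arbitrarily small. Appendix C gives the proof.

## 5 Conclusion

Near-optimal pretraining does not control forward-process post-training. With unlimited capacity, the output can follow an arbitrary active path, and a reference penalty can hold it near the wrong endpoint forever. With affine velocities, an ordinary weight error can turn initial progress into divergence. A convergence guarantee for these updates needs more information about the sampler than its loss and output distribution provide.

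**Limitations and future work.** We use exact expectations, exact witnesses and exact ODE integration. Theorem 1 is a worst-case construction whose field may become singular as $t\to1$. It prescribes the path but not the speed along it. Its extension to an infinite horizon at $\lambda=0$ remains open. Theorem 2 assumes Gaussian data, symmetric errors and inactive clipping. We do not claim that either mechanism explains a particular large-scale training run.

## References

[1] D. Wu, M. Li, Y. Zhang, A. Kumar, E. Lundberg, S. Yeung-Levy and E. B. Fox. PerturbCellRL: Aligning distributions and grounding biology via post-training perturbation generators. arXiv:2606.27752.

[2] K. Zheng et al. DiffusionNFT: Online diffusion reinforcement with forward process. arXiv:2509.16117.

[3] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. ICLR, 2023.

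[4] Z. Wan et al. DiffusionART: Efficient, stable and scalable reinforcement of diffusion models. arXiv:2610.12572.

[5] Supercharging visual generation: Observations, insights, and recipes for scaling diffusion reinforcement learning. arXiv:2612.26994.

[6] A tale of two centers: Understanding and improving reward fine-tuning of flow models. arXiv:2612.49175.

[7] J. Liu, Z. M. Li, B. Qian and X. Cheng. GuidanceNFT: NFT-based reward fine-tuning of guided diffusion models. arXiv:2610.15856.

[8] P. Potaptchik et al. Tilt matching for scalable sampling and fine-tuning. Preprint.

[9] N. Beltran-Velez et al. The reward was in your data all along: Correcting flow matching with discriminator-guided RL. arXiv:2606.19162.

[10] A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028.

[11] L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.

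[12] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Transactions on Automatic Control, 1997.

[13] G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. Journal of Statistical Planning and Inference, 2013.

## Appendix Contents

**A. Arbitrary Post-Training Trajectories.** Proofs of Lemma 1, Theorem 1 and Corollary 1.

**B. Collapse in the Affine Family.** Proof of Theorem 2.

**C. Reversal of the NFT Direction.** Proof of Proposition 1.

## A Arbitrary Post-Training Trajectories

Define the *signal*
$$G_Q(x,t)=\mathbb E[A_Q(Y)V\mid X_t=x]-(1-\omega)a_Q\bar v_Q.$$
With $a_k=a_{Q_k}$ and $G_k=G_{Q_k}$, update (2) becomes
$$v_{k+1}=\big(1-\varepsilon\lambda-\varepsilon\omega a_k\big)v_k+\varepsilon\lambda v_0+\varepsilon G_k.\tag{4}$$
The conditional law of $Y$ given $X_t=x$ is proportional to
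$$\exp\Big(-\frac{|x-ty|^2}{2(1-t)^2}\Big)\,Q(dy).\tag{5}$$

### A.1 Active Laws

*Proof of Lemma 1.* For smoothed $R$ and $P$, the witness $w_R$ is real analytic, since it is a difference of Gaussian convolutions. It is nonconstant because
$$\mathbb E_Pw_R-\mathbb E_Rw_R=D(R,P)>0.$$
Its level sets are therefore null. Also, $\|w_Q-w_R\|_\infty\le W_1(Q,R)$. In both cases of the lemma, $r_R(Y)$ has no atoms under $R$, and $r_Q\to r_R$ uniformly as $Q\to R$.

Couple a group from $Q$ with a group from $R$. The standardized scores are continuous unless all rewards coincide. Bounded convergence therefore gives the required weak convergence.

When the rewards do not all coincide, the scores sum to zero and have mean square one. The largest is then at least $1/m$, and the smallest is at most $-1/m$. A cell in a sufficiently high reward quantile is the best of its group with probability arbitrarily close to one. Hence $A_R>0$ on a set of positive measure. The same argument gives $A_R<0$ on another such set. ∎

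**Lemma 2 (Active laws produce a signal).** *Let $R$ be active. For $0<t<1$, the map $(x,t,Q)\mapsto G_Q(x,t)$ is continuous at $(x,t,R)$. Moreover, $G_R$ does not vanish identically on $\mathbb R^d\times J$ for any open interval $J\subset(0,1)$.*

*Proof.* The kernel in (5), and its product with $y$, are bounded continuous functions of $y$. They depend continuously on $(x,t)$ in the supremum norm. This proves continuity.

For $\omega=0$, differentiating (5) gives $G_R=\frac{1-t}{t}\nabla a_R$. If this vanishes at time $t$, then $a_R(\cdot,t)$ is constant. Injectivity of Gaussian convolution forces $A_R$ to be constant, a contradiction.

For $\omega=1$, suppose that $G_R=0$ on $\mathbb R^d\times J$. Put $\varphi(\xi)=\mathbb E[A_R(Y)e^{i\xi\cdot Y}]$. On $J$,
$$\frac d{dt}\Big[\varphi(t\xi)e^{-(1-t)^2|\xi|^2/2}\Big]=\mathbb E\big[i\xi\cdot G_R(X_t,t)\,e^{i\xi\cdot X_t}\big]=0.$$
Comparing times $t,qt\in J$ and rescaling $\xi$ gives
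$$\varphi(q\xi)=\varphi(\xi)\exp\Big(\tfrac12\big[q^2-1-2(q-1)/t\big]|\xi|^2\Big).$$
For a fixed $q\ne1$ near one, this holds on an interval of values of $t$. Hence $\varphi(\xi)=0$ for $\xi\ne0$. It follows that $A_R=0$ almost surely, again a contradiction. ∎

### A.2 Bounds on the Accumulated Update

Fix $L\ge3\sqrt d$. Let $\mathcal Q_L$ consist of the laws for which $|Y|$ is stochastically dominated by $\max\{L,2|Z_0|\}$. Call a smooth pair $(\alpha,\zeta)$ *$H$-admissible* if
$$\alpha(x,t)\ge\frac1H,\qquad |\zeta(x,t)|\le H\,\frac{L+|x|}{1-t}.\tag{6}$$
No upper bound on $\alpha$ is required.

**Lemma 3 (Factorization).** *There is a constant $H=H(\lambda,T)$ with the following property. Suppose that $\varepsilon\le1/(2+2\lambda)$, $k\varepsilon\le T$ and $Q_0,\dots,Q_{k-1}\in\mathcal Q_L$. Then*
$$v_k=\alpha_k(v_0+\zeta_k)$$
*for an $H$-admissible pair. The pair is defined by $\alpha_0=1$, $\zeta_0=0$ and*
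$$\alpha_{k+1}=(1-\varepsilon\lambda-\varepsilon\omega a_k)\alpha_k+\varepsilon\lambda,\qquad
\zeta_{k+1}=\zeta_k+\frac{\varepsilon}{\alpha_{k+1}}(G_k-\lambda\zeta_k).\tag{7}$$
*If also $k\varepsilon\le1$, then on each compact subset of $\mathbb R^d\times(0,1)$,*
$$\alpha_k\le3,\qquad|\zeta_k|\le Kk\varepsilon,\qquad|\nabla_{x,t}\zeta_k|\le K.\tag{8}$$
*The constant $K$ depends only on that set and on $L,\lambda,d$.*

*Proof.* **Step 1: Bound the signal.** Let $Q\in\mathcal Q_L$ and $M=L+|x|$. Markov's inequality gives $Q(|y|\le L)\ge1/2$. The normalizing constant in (5) is therefore at least $\frac12\exp(-M^2/(2(1-t)^2))$.

If $t\ge1/2$, then $|y|>4M+2z$ implies $|x-ty|\ge M+z$. If $t\le1/2$, the posterior is at most $2e^{2M^2}Q$, and Gaussian concentration gives
$$Q(|y|>5M+2z)\le e^{-(2M+z)^2/2}.$$
In both cases, for $z\ge0$,
$$\mathbb P(|Y|>5M+2z\mid X_t=x)\le2e^{-z^2/2}.$$
Integration yields $\mathbb E[|Y|\mid X_t=x]\le7M$. Since $V=(Y-x)/(1-t)$,
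$$|G_Q(x,t)|\le16\,\frac{L+|x|}{1-t}.\tag{9}$$
All moments are uniformly bounded on $\mathcal Q_L$. Differentiating (5) therefore shows that $a_Q$ and $G_Q$ are smooth for $t<1$, with locally bounded derivatives uniformly over $\mathcal Q_L$.

**Step 2: Iterate the bounds.** Substitution in (4) verifies (7). Note that $1-\varepsilon\lambda-\varepsilon\omega a_k\ge1/2$.

If $\lambda>0$, induction gives $\alpha_k\ge\lambda/(1+\lambda)$. Also, $\alpha_{k+1}>\varepsilon\lambda$. Thus $\zeta_{k+1}$ is a convex combination of $\zeta_k$ and $G_k/\lambda$, and (9) proves (6) for all $k$.

If $\lambda=0$, then $\alpha_k\ge(1-\varepsilon)^k\ge e^{-2T}$. Summing (7) and applying (9) again proves (6).

For $k\varepsilon\le1$, induction gives $(1-\varepsilon)^k\le\alpha_k\le(1+\varepsilon)^k$, so $\alpha_k\in[1/8,3]$. The discrete Grönwall inequality, applied to (7) and its first derivatives, gives (8). ∎

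### A.3 Routing the Sampler

Let $\Omega=\{|x|<L/2\}$. Fix the following data:

- disjoint closed balls $B_1,\dots,B_N\subset\Omega$;
- destinations $y_{ij}\in\Omega$, for $1\le i\le N$ and $0\le j\le n$;
- nonempty open sets $U_n\subset\Omega\times(0,1/4)$ and $U_1,\dots,U_{n-1}\subset\Omega\times(1/4,1/2)$;
- unit vectors $e_j$, real thresholds $b_{ij}$, and a margin $\mu>0$.

Given $\zeta$, say that gate $(i,j)$ *reads one* if $e_j\cdot\zeta\ge b_{ij}+\mu$ throughout $U_j$. It *reads zero* if $e_j\cdot\zeta\le b_{ij}-\mu$ throughout $U_j$. Otherwise it is *undecided*.

**Lemma 4 (Routing at small cost).** *For any smoothed $R_0$ and any $H,\eta,\rho'>0$, there is a field $v_0$ with the regularity and loss bound stated in Theorem 1 and the following property. For every $H$-admissible pair, the solutions of $\dot Z_t=\alpha(v_0+\zeta)$ exist on $[0,1)$ and satisfy:*

1. $|Z_t|\le\max\{L,2|Z_0|\}$.
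2. *Suppose that $Z_0\in B_i$, and that either gate $(i,n)$ reads one or none of the gates $(i,j)$ is undecided. Let $J$ be the largest index whose gate reads one, with $J=0$ if there is none. Then $|Z_t-y_{iJ}|\le\rho'$ for all $t\ge1/2$.*

*Proof.* We impose linear inequalities on $v_0$ along finitely many hypersurfaces. We then construct a field that satisfies them.

**Step 1: Confine trajectories to tubes.** A *tube* is a moving closed ball with piecewise linear center $c(t)$ and positive piecewise linear radius $r(t)$. Let $S$ bound $|\dot c|+|\dot r|$. On its boundary sphere, with outward unit normal $\nu$, require
$$\nu\cdot v_0<-H\,\frac{L+|x|}{1-t}-HS.\tag{10}$$
By (6), this implies $\nu\cdot\alpha(v_0+\zeta)<-S$. The right derivative of $|Z_t-c(t)|-r(t)$ is therefore negative whenever that quantity is zero. No trajectory can leave the tube.

Over any time interval, disjoint tubes can carry a finite family of disjoint closed balls in $\Omega$ to any other such family of the same size. Shrink the balls, move their centers along collision-free polygonal paths, and expand them again. Such paths exist because $d\ge2$.

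**Step 2: Split a tube at a gate.** Write $e=e_j$ and $b=b_{ij}$. Keep a tube stationary, with center $c$ and radius $r$, during a closed interval $I$. Choose it so that this part of the tube lies in $U_j$ and
$$r\le\frac{\mu|I|}{4H}.$$
Set $p=e\cdot(x-c)$. Let $f(t)$ increase linearly from $-r$ to $0.9r$ on $I$, so that $\dot f<\mu/(2H)$. Inside the ball, require
$$e\cdot v_0>-b-\mu/2\ \text{ on }\{p=f(t)\},\qquad
e\cdot v_0<-b+\mu/2\ \text{ on }\{p=-f(t)\}.\tag{11}$$

If the gate reads one, then $\dot p>\mu/(2H)>\dot f$ on the first moving disc. Every trajectory in the tube thus ends the interval in the cap $\{p\ge0.9r\}$. If the gate reads zero, the second disc forces it into $\{p\le-0.9r\}$.

These caps lie within distance $\sqrt{0.19}\,r$ of $c\pm0.9re$. They therefore lie in the interiors of the two disjoint balls with those centers and radius $r/2$. End the parent tube, and start one child tube from each of these balls.

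**Step 3: Assemble the tubes.** Start one tube from each $B_i$. Bring these tubes to $U_n$ and split them at their gates $(i,n)$. A child corresponding to the reading one skips all remaining gates.

Bring the other children through $U_1,\dots,U_{n-1}$ in chronological order, using disjoint time intervals, and split each at its gate. Choose the stationary balls small and well separated. Children then meet neither other parents nor other tubes.

By time $1/2$, bring each final tube within distance $\rho'$ of its assigned destination. Keep it stationary afterwards. Distinct small balls can be used when destinations coincide.

**Step 4: Satisfy the inequalities simultaneously.** Let $\Sigma$ be the union of the tube boundaries and moving discs. It is closed and Lebesgue-null in $\mathbb R^d\times[0,1)$. At a point on several of these surfaces, one of the following choices works for large $M$.

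- Where the two discs meet inside the ball, take $-be$.
- Where one or both discs meet the parent sphere with $\nu\ne\pm e$, take $-be-M(\nu-(\nu\cdot e)e)$.
- Where a disc initially touches the parent sphere, take $-M\nu$.
- Where a parent sphere meets a child sphere, take $-M(\nu+\nu')$. Their normals $\nu,\nu'$ are not opposite, because the balls have overlapping interiors.

There are no other intersections. In particular, each disc ends in the interior of its own child ball.

Each surface is closed, and each inequality is strict with continuous coefficients. A vector that works at one point therefore works in a neighborhood. The inequalities are preserved by convex combinations. A partition of unity thus gives a smooth field $F$ satisfying (10) and (11) on all of $\Sigma$.

**Step 5: Make the loss small and confine the tails.** Let $\bar u=\bar v_{R_0}$, and let $p_t$ be the corresponding training density. The locally finite measure $|F-\bar u|^2p_t\,dx\,dt$ assigns zero mass to $\Sigma$. Choose a smooth cutoff $\chi\in[0,1]$, equal to one on $\Sigma$ and supported in $|x|<3L/4$, such that
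$$\iint\chi^2|F-\bar u|^2p_t\,dx\,dt\le\eta/2.$$

Let $\psi\in[0,1]$ be a smooth bump supported in $[-1,1]$, with $\psi(0)=1$. For $0<\vartheta\le1/8$, define
$$v_0=\bar u+\chi(F-\bar u)-\frac{Mx}{1-t}\sum_{l\ge0}\psi\Big(\frac{|x|/(2^lL)-1}{\vartheta(1-t)^2}\Big).$$
The two modifications have disjoint supports. Since $\bar u$ has linear growth, a large fixed $M$ makes $v_0+\zeta$ point strictly inward on every sphere $|x|=2^lL$. This proves assertion 1 and excludes blow-up. Steps 1–4 prove assertion 2.

By the Gaussian bound on $p_t$, the squared norm of the last modification is at most a constant times
$$M^2\vartheta\sum_{l\ge0}(2^lL)^{d+2}e^{-c'4^lL^2},$$
for some $c'>0$. Choose $\vartheta$ so that this norm contributes at most $\eta/2$. The excess flow-matching loss is $\iint|v_0-\bar u|^2p_t\le\eta$. Finally, the spatial derivative of $v_0$ is bounded on every compact time interval. ∎

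### A.4 Proof of Theorem 1

We may assume that $\eta\le1$ and $T\ge1$.

**Step 1: Choose where to read the signal.** By Lemma 2, each $R_\theta$ has a $W_1$-neighborhood on which a fixed directional component of $G_Q$ is bounded below by a positive constant, throughout some open set. That set may be chosen in any time interval.

Compactness of the path now gives $\rho\in(0,\eta]$, $c>0$, and a grid $0=\theta^0<\dots<\theta^n=1$ of mesh at most $\eta$, with the following properties. The laws $R^j=R_{\theta^j}$ satisfy
$$W_1(R^{j-1},R^j)\le\rho/8.$$
For $1\le j\le n$, there are an open space-time ball $U_j$ and a unit vector $e_j$ such that
$$W_1(Q,R^j)\le\rho\quad\Longrightarrow\quad e_j\cdot G_Q\ge c\ \text{ on }U_j.\tag{12}$$
We choose the closure of $U_n$ at times in $(0,1/4)$, and the other closures at times in $(1/4,1/2)$.

**Step 2: Discretize the distributions jointly.** Glue optimal couplings of consecutive laws, and realize the resulting joint law as a measurable function of $Z_0$. Approximate its components in $L^1$ by continuous compactly supported maps $f_0,\dots,f_n$. We obtain
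$$W_1(\operatorname{Law}f_j(Z_0),R^j)\le\rho/8,\qquad
\mathbb E|f_j(Z_0)-f_{j-1}(Z_0)|\le3\rho/8.$$

Choose $L\ge3\sqrt d$ so that $\Omega$ contains the ranges of the $f_j$ and the spatial projections of the $U_j$, and so that
$$\mathbb E\big[(2L+2|Z_0|)\mathbf 1\{Z_0\notin\Omega\}\big]\le\rho/8.$$

Vitali's covering theorem gives finitely many disjoint closed balls $B_1,\dots,B_N\subset\Omega$ with three properties. Each $f_j$ oscillates by at most $\rho/16$ on each ball. Each ball has Gaussian mass at most $\rho/(32Ln)$. The uncovered part of $\Omega$ has mass at most $\rho/(32L)$. Let $y_{ij}$ be the value of $f_j$ at the center of $B_i$.

We will use the following consequence.

> **(∗)** Suppose that an output map satisfies $|\Phi(z)|\le\max\{L,2|z|\}$. Suppose also that, for all but at most $n$ indices $i$, it sends $B_i$ within distance $\rho/16$ of $y_{i,j-1}$ or $y_{ij}$. Then its output law is within $\rho$ of both $R^{j-1}$ and $R^j$.

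To verify (∗), compare $\Phi$ with either $f_{j-1}$ or $f_j$. The successful balls contribute at most $3\rho/8+\rho/8$. The rest of $\Omega$ contributes at most $\rho/8$, as does its complement. Adding the approximation error gives $7\rho/8$.

**Step 3: Choose separated thresholds.** Let $K>0$ be the constant in (8) for the closures of the $U_j$. Define
$$\tau_j=(2+18K/c)^j\tau_0,\qquad b_j=K\tau_{j-1}.$$
Take $\tau_0>0$ small enough that
$$\tau_n\le\eta,\qquad\lambda K\tau_n\le c/2.\tag{13}$$
Set
$$b_{ij}=b_j\Big(1+\frac{i}{N+1}\Big),\qquad\mu=\frac{b_1}{4(N+1)}.$$
Shrink each $U_j$ to diameter at most $\mu/K$.

Apply Lemma 4 with $\rho'=\rho/16$ and the constant $H$ from Lemma 3. This defines $v_0$. Put
$$\varepsilon_0=\min\{\tau_0,\;1/(2+2\lambda)\}.$$

Fix $\varepsilon\le\varepsilon_0$ and any read-out time. Lemmas 3 and 4 show inductively that the iterates are well defined and that $Q_k\in\mathcal Q_L$ for $k\varepsilon\le T$.

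All gates at $U_j$ read zero if $e_j\cdot\zeta_k\le b_j$ there. They all read one if $e_j\cdot\zeta_k\ge2b_j$ there.

For $k\varepsilon\le1$, at most one gate at each $U_j$ is undecided. Indeed, (8) bounds the oscillation of $e_j\cdot\zeta_k$ on $U_j$ by $\mu$. An undecided threshold is thus at distance less than $2\mu$ from the value at the center. Distinct thresholds are at least $4\mu$ apart.

**Step 4: Show that each output triggers the next.** Set $k_0=0$ and $k_j=\lfloor\tau_j/\varepsilon\rfloor$ for $j\ge1$. We prove by induction on $j$ that
$$W_1(Q_k,R^{j-1})\le\rho,\qquad W_1(Q_k,R^j)\le\rho\qquad(k_{j-1}\le k<k_j),\tag{14}$$
and that
$$e_j\cdot\zeta_{k_j}\ge2b_j\quad\text{on }U_j.\tag{15}$$

Fix $k$ in the range of (14). For $l>j$, estimate (8) gives $|\zeta_k|\le K\tau_j\le b_l$ on $U_l$. All gates with index $l>j$ therefore read zero.

If $j>1$, suppose in addition that $e_{j-1}\cdot\zeta_k\ge2b_{j-1}$ on $U_{j-1}$. This holds at $k=k_{j-1}$ by the induction hypothesis. Apart from at most $n$ balls with an undecided gate, Lemma 4 then sends every $B_i$ to destination $j-1$ or $j$. Property (∗) gives (14) at this iteration.

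Equations (7), (8), (12) and (13) now imply
$$e_l\cdot(\zeta_{k+1}-\zeta_k)\ge\frac{\varepsilon}{3}(c-\lambda K\tau_n)\ge\frac{\varepsilon c}{6}\quad\text{on }U_l,$$
for $l=j$, and also for $l=j-1$ if $j>1$. The additional supposition therefore persists, and (14) holds throughout its range.

Since $(k_j-k_{j-1})\varepsilon\ge\tau_j-2\tau_{j-1}$, summation gives
$$e_j\cdot\zeta_{k_j}\ge-K\tau_{j-1}+\frac c6(\tau_j-2\tau_{j-1})=2b_j.$$
This is (15).

**Step 5: Show that the last output persists.** Suppose that $k\ge k_n$ and $e_n\cdot\zeta_k\ge2b_n$ on $U_n$. Every gate $(i,n)$ reads one, so every ball bypasses the other gates and reaches destination $n$. By (∗), $W_1(Q_k,R^n)\le\rho$.

On $U_n$, equation (7) gives
$$e_n\cdot\zeta_{k+1}-2b_n
=\Big(1-\frac{\varepsilon\lambda}{\alpha_{k+1}}\Big)(e_n\cdot\zeta_k-2b_n)
+\frac{\varepsilon}{\alpha_{k+1}}(e_n\cdot G_k-2\lambda b_n).$$
Both terms are nonnegative, since $\alpha_{k+1}>\varepsilon\lambda$ and $2\lambda b_n\le c$. The conclusion therefore persists up to $T$. This step needs no bound on $\nabla\zeta_k$ and no upper bound on $\alpha_k$.

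Finally, set $\theta_k=\theta^{j-1}$ for $k_{j-1}\le k<k_j$, and $\theta_k=1$ for $k\ge k_n$. Since $k_n\varepsilon\le\eta$, the theorem follows. ∎

*Proof of Corollary 1.* Join $R_0$ and $R_1$ by linearly interpolating their compactly supported measures and their smoothing scales. Let $m(\theta)$ be the mean along this path, and let $m_P$ be the mean of $P$.

Translate the law at parameter $\theta$ by $\theta(1-\theta)h$. Choose $h\in\mathbb R^d$ outside the smooth curve
$$\Big\{\frac{m_P-m(\theta)}{\theta(1-\theta)}:0<\theta<1\Big\},$$
which is possible because $d\ge2$. The resulting path consists of smoothed laws different from $P$. Apply Lemma 1 and Theorem 1. ∎

## B Collapse in the Affine Family

### B.1 Reduction to a Scalar Recursion

Rotate coordinates to diagonalize $E$. Suppose that the current velocity is $B_k(t)x$, with $B_k$ diagonal. Its output is then a centered diagonal Gaussian. In all cases of Theorem 2, the advantage $A$ is invariant under coordinate sign changes. It is also centered, because clipping is inactive.

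Put $N_k=I-tB_k$. The regression residual is
$$V-B_kX_t=N_kY-(I+(1-t)B_k)X_0.$$
Consequently,
$$\mathbb E[A(V-B_kX_t)]=0,\qquad
\mathbb E[A(V-B_kX_t)X_t^\top]=tN_k\,\mathbb E[AYY^\top].$$
The last matrix is diagonal. The update thus preserves diagonality and zero bias.

Fix one coordinate, with initial error $\delta$ and current standard deviation $s_k$. Treat $N_k$ as its diagonal entry, and define
$$h_k=-\frac{\mathbb E[AY_i^2]}{s_k^2},\qquad\beta_k=\varepsilon h_k,\qquad\ell_k=\log s_k.$$
Note that $|h_k|\le1$. Change the time variable to $\rho=(1-t)/t$, and write
$$n_k(\rho)=tN_k(t),\qquad c_s(\rho)=\frac{s^2}{s^2+\rho^2}.$$
For $\omega=1$, least squares and $\ell_k=\int_0^1B_k\,dt$ give
$$n_{k+1}=(1+\beta_kc_{s_k})n_k,\qquad
\ell_{k+1}=\ell_k-\beta_k\int_0^\infty c_{s_k}n_k\,d\rho,\tag{16}$$
with
$$n_0(\rho)=\frac{\rho}{1+\rho^2}-\frac{\delta}{(1+\rho)^2},\qquad\ell_0=\delta.$$

**Lemma 5 (The scalar recursion).** *Let $0<\delta\le1/16$, $r=\delta/(16L_\delta)$ and $0\le\beta_k\le\bar\beta\le1/2$. Then:*

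1. $s_k\ge s_{\min}:=r(r/e)^{\bar\beta}$.
2. *For every $S<\infty$, we have $\sum_{k:\,s_k\le S}\beta_k<\infty$.*
3. *If $\sum_{j<k}\beta_j\ge4L_\delta$, then $\min_{j\le k}s_j\le25\delta\sqrt{L_\delta}$.*

*Assertions 1 and 3 use only the assumptions on $\beta_0,\dots,\beta_{k-1}$.*

*Proof.* **Step 1: Use the single sign change.** The function
$$\frac{\rho(1+\rho)^2}{1+\rho^2}=\rho+\frac{2\rho^2}{1+\rho^2}$$
is increasing. Hence $n_0$ is negative before a unique zero $\rho_0\le\delta$, and positive after it.

We have $n_k=n_0\Lambda_k$, where
$$\Lambda_k=\prod_{j<k}(1+\beta_jc_{s_j})\ge1$$
is nonincreasing in $\rho$. Comparing the two sides of $\rho_0$ gives, for every $s>0$,
$$\int c_sn_k\le\Lambda_k(\rho_0)\int c_sn_0,\tag{17}$$
$$\int c_s(n_k-n_0)\le c_s(\rho_0)\int(n_k-n_0)=c_s(\rho_0)(\delta-\ell_k).\tag{18}$$
Also,
$$\int c_s\frac{\rho}{1+\rho^2}\,d\rho=\frac{s^2\log s}{s^2-1}\le\frac12+(\log s)_+,$$
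with the quotient interpreted continuously at $s=1$. Combining this with (18) yields
$$\ell_{k+1}\ge\ell_k-\bar\beta(1+|\ell_k|).\tag{19}$$

**Step 2: Establish the lower bound.** For $s\le1/2$, restrict the negative term in $n_0$ to $[0,s]$ to obtain
$$\int c_sn_0\le\tfrac43s^2\log(1/s)-\tfrac13\delta s.$$
This is nonpositive for $s\le r$, because $\log(1/r)\le4L_\delta$. By (17), $s_k$ cannot decrease when $s_k\le r$. If $s_k\ge r$, then (19) gives $s_{k+1}\ge s_{\min}$. This proves assertion 1.

**Step 3: Exclude infinite signal at bounded scale.** Suppose that the sum in assertion 2 diverges for some $S\ge1$. The ratio
$$\Gamma_k=\Lambda_k(\rho_0/2)/\Lambda_k(\rho_0)$$
is nondecreasing. The difference $c_s(\rho_0/2)-c_s(\rho_0)$ has a positive lower bound on $[s_{\min},S]$. Hence $\Gamma_k\to\infty$.

Put $S'=e^2S^2$. Uniformly for $s\in[s_{\min},S']$,
$$\int c_sn_k\le\Lambda_k(\rho_0)\Big[\int_{\rho_0}^\infty c_{S'}n_0-\Gamma_k\int_0^{\rho_0/2}c_{s_{\min}}|n_0|\Big]\le-1$$
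for all large $k$. At such iterations, $s_k\le S'$ implies $\ell_{k+1}\ge\ell_k+\beta_k$. If $s_k>S'$, then (19) gives $s_{k+1}>S$.

The sequence must therefore exceed $S$ at a late iteration, and it can never return. This contradicts the divergence of the sum.

**Step 4: Establish the initial contraction.** Take the first $k$ with $\sum_{j<k}\beta_j\ge4L_\delta$. The sum is then at most $5L_\delta$. Suppose that $s_j>25\delta\sqrt{L_\delta}$ for all $j\le k$.

Since $\log(1+\beta)\ge3\beta/4$ on $[0,1/2]$, we have $\Lambda_k(0)\ge\delta^{-3}$. For $\rho\le8\delta$,
$$\log\frac{\Lambda_k(0)}{\Lambda_k(\rho)}\le\sum_{j<k}\frac{\beta_j\rho^2}{s_j^2}\le\frac{320}{625}<\log2.$$
Moreover, $n_0\ge2\delta$ on $[4\delta,8\delta]$, while its negative part has integral at most $\delta^2$. Thus
$$\delta-\ell_k=\int n_0(\Lambda_k-1)\ge8\delta^2\big(\Lambda_k(0)/2-1\big)-\delta^2\Lambda_k(0)\ge3/\delta-8\delta^2.$$
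This implies $s_k<\delta$, a contradiction. ∎

### B.2 Proof of Theorem 2

**Part (a).** A standardized score is nondecreasing in its own reward. Indeed, its derivative is a positive multiple of $m-1-z_1^2\ge0$ wherever the group variance is positive. Hence $A$ is a nonincreasing function of $|Y|^2$. It is positive near zero and negative for large $|Y|$.

Condition on all coordinates except $Y_i$. The covariance of $A$ and $Y_i^2$ is then nonpositive, and it is strictly negative when the other coordinates are small. Thus each coordinate has $h_k>0$.

Write $Y_l=s^{(l)}Z_l$ with independent standard Gaussians $Z_l$. Then $h=-\mathbb E[AZ_i^2]$ is continuous in the vector of scales away from the zero vector, by bounded convergence. It is positive whenever $s^{(i)}>0$. It therefore has a positive lower bound on each compact set
$$\{s\in[0,S]^d:s^{(i)}\ge s'\},\qquad s'>0.\tag{20}$$

If coordinate $i$ has positive error, Lemma 5(1) keeps its scale above $s_{\min}$. By (20) and Lemma 5(2), the largest coordinate scale is at most $S$ at only finitely many iterations. This holds for every $S$, so $\mathbb E|Y|^2\to\infty$.

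If every error is nonpositive, then $n_k\ge n_0>0$ in every coordinate. All scales decrease. Suppose that one has a positive limit. Then (20) bounds its $\beta_k$ away from zero, and $\int c_{s_k}n_0$ is also bounded away from zero. This contradicts (16). Hence $\mathbb E|Y|^2\to0$.

**Part (b).** Rotational symmetry gives $Q_k=\mathcal N(0,s_k^2I)$. Let $g_a$ be the density of $\mathcal N(0,a^2I)$. The heat equation gives
$$w_{Q_k}(x)=\int_\sigma^{s_k}a\,\big((\Delta|\cdot|)*g_a\big)(x)\,da.$$
Here $\Delta|x|$ equals $(d-1)/|x|$ for $d\ge2$, and twice the unit point mass for $d=1$. Each convolution is strictly decreasing in $|x|$. For $d\ge2$, this follows by writing $1/|x|$ as a positive mixture of centered Gaussian functions. Thus the witness is strictly radially decreasing when $s_k>\sigma$, and strictly increasing when $s_k<\sigma$.

In the first case, put $\chi_j=|Y_j|^2/s_k^2$ within a group. The scores and the $\chi_j$ have opposite orders. The range of the scores is at least two, since their variance is one. Therefore,
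$$-\frac1m\sum_jz_j\chi_j=\frac1{m^2}\sum_{i<j}|z_i-z_j|\,|\chi_i-\chi_j|\ge\frac2{m^2}\big(\max_j\chi_j-\min_j\chi_j\big).$$
Taking expectations and dividing by $Cd$ gives
$$h_k\in[h_-,1],$$
where $h_->0$ depends only on $m,C,d$. When $s_k<\sigma$, the same argument gives $h_k\in[-1,-h_-]$.

As long as $s_k>\sigma$, we have $\beta_k\ge\varepsilon h_-$. Lemma 5(3) proves the claimed initial contraction.

Now suppose that $\sigma\le\delta/(64L_\delta)$. With $\bar\beta=\varepsilon\le1/(8L_\delta)$,
$$\bar\beta\big(1+\log(1/r)\big)\le\frac{1+4L_\delta}{8L_\delta}<\log2.$$
Lemma 5(1) shows inductively that $s_k\ge r/2>\sigma$. Hence $\beta_k\ge\varepsilon h_-$ at every iteration, and Lemma 5(2) forces $s_k\to\infty$. Finally,
$$D(Q_k,P)=\mathbb E|Z_0|\,\Big(2\sqrt{s_k^2+\sigma^2}-\sqrt2\,(s_k+\sigma)\Big)\longrightarrow\infty.$$

**Part (c).** For $\omega=0$, the residual in Appendix B.1 uses the marginal velocity in place of the current velocity. The marginal velocity has $n(\rho)=\rho/(s_k^2+\rho^2)$. Thus
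$$\ell_{k+1}-\ell_k=-\beta_k\int_0^\infty\frac{s_k^2\rho}{(s_k^2+\rho^2)^2}\,d\rho=-\frac{\beta_k}{2}.$$
Unless $s_k=\sigma$, each step moves $\ell_k$ in the direction of $\log\sigma$ by between $\varepsilon h_-/2$ and $\varepsilon/2$. At equality, the advantage vanishes. The sequence therefore enters the stated interval and remains there. ∎

## C Reversal of the NFT Direction

*Proof of Proposition 1.* **Step 1: Define the generator.** Let $q_t=\sqrt{(1-t)^2+t^2}$. Take $v_0$ to be the affine velocity whose trajectories are
$$Z_t=q_t\big(e^{-\delta\sin2\pi t}Z_0+\delta\sin^2(\pi t)\,\mathbf 1\big).$$
Since $u=(\dot q_t/q_t)x$, the error has the required form and size. Also, $Z_1=Z_0$.

Put $z=\phi(Z_0)$ and $M=\delta\sqrt d$. The feature trajectory and its endpoint sensitivity are
$$p_t=q_t\big(e^{-\delta\sin2\pi t}z+M\sin^2\pi t\big),\qquad
J_t=\frac{\partial p_1}{\partial p_t}=\frac{e^{\delta\sin2\pi t}}{q_t}.$$

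**Step 2: Compute the update.** Let $F$ be the standard normal distribution function. The feature witness satisfies
$$w'(z)=2\big(F(z)-F(z-1)\big)>0.$$
For groups of two, the advantage is therefore $2F(\phi(Y))-1$. Gaussian conditioning gives
$$a(p,t)=2F\Big(\frac{tp}{q_t\sqrt{q_t^2+(1-t)^2}}\Big)-1.$$
The covariance term, $\frac{1-t}{t}\partial_pa$, is uniformly bounded. The feature component $\Delta$ of the NFT direction depends only on $(p,t)$ and is Lipschitz in $p$. Along the sampler,
$$\Delta(p_t,t)=O(1)-a(p_t,t)\,q_t\frac d{dt}\frac{p_t}{q_t}
=-\pi Mq_t\,a(p_t,t)\sin2\pi t+O(1+|z|),$$
uniformly in $d$ and $t$.

**Step 3: Differentiate the energy distance.** Variation of constants and the first variation of the energy distance give
$$\frac d{d\varepsilon}D_\phi(Q_1,P)\Big|_{\varepsilon=0}
=-2\,\mathbb E\Big[w'(z)\int_0^1J_t\,\Delta(p_t,t)\,dt\Big].$$
For each $t\in(0,1)$ and each $z$, we have $a(p_t,t)\to1$ as $d\to\infty$. By dominated convergence, the derivative divided by $\sqrt d$ tends to
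$$c_\delta=2\pi\delta\,\mathbb E[w'(z)]\int_0^1e^{\delta\sin2\pi t}\sin2\pi t\,dt.$$
Pairing $t$ with $t+1/2$ shows that the last integral is positive. ∎
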